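\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A Sharp Threshold for Discrimination between Long-Range Dependence and Autoregressions with Predetermined Intercept Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
In this paper we determine how often an autoregression has to change in order to be indistinguishable from a long-range dependent time series. The changes are predetermined: they may react to the past, but not to present or future innovations. The null hypothesis is an autoregression of fixed order $p$ whose intercept changes at most $\kappa n$ times in $n$ observations. Every stationary ergodic alternative has a critical frequency $\kappa_p$. Below it there exists a consistent test that tolerates a prescribed number $o(n)$ of outliers, and above it no test has nontrivial asymptotic power. We give an exact formula for $\kappa_p$ for invertible linear processes whose innovations have finite variance and a nonvanishing characteristic function. For Gaussian long memory with a positive, twice continuously differentiable short-memory factor, as in fractional Gaussian noise and FARIMA models, $p\kappa_p$ converges to an explicit constant $c(d)\in(0,0.17)$. These processes are therefore exactly equal in law to stable autoregressions with arbitrarily rare changes. They are also equal in law to finitely dependent Gaussian noise plus a rarely changing level that is independent of the present and future noise. In contrast, if the level is independent of all the noise, and the noise obeys a given summable dependence bound, Gaussian long-range dependence can be detected for every $\kappa<1$.
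\end{abstract}

\section{Introduction}

The long excursions from the mean that \citet{Hurst} found in hydrologic records have two competing explanations. The series may be stationary and long-range dependent, or it may be short-range dependent around a mean that moves, see \citet{Klemes} and \citet{BGW}. \citet{DI} and \citet{GH} showed that occasional breaks produce the variance growth and the autocorrelations typical of long memory. Regimes with heavy-tailed durations do the same within a stationary model, see \citet{HHS}. A survey is given in Section 2.5 of \citet{HN}. These similarities concern second order properties, and they leave open whether the two explanations can be told apart.

A number of tests do tell them apart. \citet{Kuensch} treated monotonic trends. \citet{BHKS} split the sample at estimated change-points, whose number has a known bound, and applied CUSUM statistics to the pieces. \citet{Gerst} made the procedure for one change robust to outliers by means of the Wilcoxon statistic. Frequency domain procedures are due to \citet{Qu} and \citet{BP}. In these papers the changes are few and unrelated to the noise. \citet{Liu} admit a positive fraction of deterministic changes, but their null hypothesis is the absence of serial correlation.

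In a long record one expects the number of changes to grow with its length. One also expects some changes to be reactions to the series itself. A flood, such as the one in the Elbe data of \citet{Gerst}, can alter a river bed or prompt engineering works. Models in which regimes or levels respond to the past have been proposed by \citet{DLW}, \citet{ES} and \citet{XP}. In this paper we show that changes of this kind can reproduce the entire law of the standard Gaussian long memory processes, and for autoregressions we find the smallest frequency of changes that does so. We are not aware of an earlier exact representation of this type.

\subsection*{The testing problem}

Fix an integer $p\geq0$ and $\kappa\in[0,1]$. On the basis of $X_1,\ldots,X_n$ we wish to decide between\par\bigskip
{\boldmath$H_0$}: $X_t=\nu_t+\phi_1X_{t-1}+\ldots+\phi_pX_{t-p}+\varepsilon_t$ is a non-explosive autoregression with i.i.d.\ innovations, where $\nu_t$ is chosen before $\varepsilon_t$ is drawn and changes at most $\kappa n$ times,\par\bigskip
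\noindent and\par\bigskip
{\boldmath$H_1$}: the observations come from a stationary, ergodic, long-range dependent process.\par\bigskip

We call the changes in $H_0$ \emph{predetermined}. In a stable autoregression, $\nu_t/(1-\sum_j\phi_j)$ is the mean to which the series reverts during the current regime. For $p=0$ the model is i.i.d.\ noise with changes in mean.

We show that the problem has a sharp threshold $\kappa_p$, and we compute it for a large class of linear processes. For Gaussian FARIMA processes and fractional Gaussian noise with memory parameter $d\in(0,1/2)$,
\[
\kappa_p=\frac{c(d)+o(1)}{p},\qquad p\to\infty,
\]
with the constant $c(d)$ given in (\ref{cd}).

The idea is as follows. Suppose that the observations are to have a prescribed law. Then the conditional distribution of $\nu_t$ given the observed past is forced, by deconvolution. Observing $X_t$ turns it into a posterior distribution, while the distribution of $\nu_{t+1}$ is again forced. The intercept must change with probability at least the total variation distance between these two distributions, and a maximal coupling attains this bound. Minimizing over the autoregressive coefficients then becomes a problem of finite linear prediction.

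Choosing hidden dynamics so that a conditional law stays in a prescribed family is the idea of intertwining in \citet{RP}. The concealment of a drift by feedback was studied by \citet{PRS}. Our tests come from a topological argument of the kind used by \citet{DP} and \citet{Ryabko}. They locate the limit of discrimination, but they are not practical procedures and we obtain no rates for them.

Section \ref{sec:main} contains the assumptions and the main results, including results for the additive model of \citet{BHKS} and \citet{Gerst}. Section \ref{sec:ex} works out examples. The theorems are proved in Section \ref{sec:proofs}.

\section{Definitions, assumptions and main results}\label{sec:main}

Stationarity is always meant in the strict sense. We write $B$ for the backshift operator, $\tv(Q,Q')=\sup_A|Q(A)-Q'(A)|$, and $\Lambda\oplus x$ for the translate by $x$ of a law $\Lambda$ on $\R$. For a power series, $\|\sum_jc_jz^j\|^2=\sum_jc_j^2$. The variables $Z$ and $Z'$ are independent and standard normal.

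Let $\Phi_p$ be the compact set of real polynomials $\phi$ of degree at most $p$ with $\phi(0)=1$ and no zero in $|z|<1$. We call $\phi$ \emph{stable} if it has no zero in $|z|\leq1$.

\subsection*{Null hypothesis: an autoregression with predetermined changes}

The hypothesis $H_0(p,\kappa)$ consists of all models
\begin{equation}\label{model}
\phi(B)X_t=\nu_t+\varepsilon_t,\qquad t=1,\ldots,n,
\end{equation}
with arbitrary starting values, that satisfy the following assumption.

\begin{assumption}\label{A1}
\begin{enumerate}[a)]
\item $\phi\in\Phi_p$, and the $\varepsilon_t$ are identically distributed.
\item For every $t$, $\varepsilon_t$ is independent of $\G_{t-1}=\sigma(X_s,\,s<t;\ \nu_s,\,s\leq t)$.
\item Almost surely, $\nu_t\neq\nu_{t-1}$ for at most $\kappa n$ indices $t\in\{2,\ldots,n\}$.
\end{enumerate}
\end{assumption}

No moments are required, the sizes and spacings of the changes are unrestricted, and the model may depend on $n$. Deterministic changes are a special case. To describe outliers, we call a random vector a \emph{$q$-contamination} of the sample if it differs from $(X_1,\ldots,X_n)$ in at most $q$ coordinates. The positions and values of the outliers may depend on the whole sample.

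\subsection*{Alternative: long-range dependence}

The threshold theorem holds for every stationary ergodic alternative. We compute the threshold for linear processes.

\begin{assumption}\label{A2}
$X_t=a(B)e_t$, where $a(z)=\sum_{j\geq0}a_jz^j$, $a_0=1$ and $\|a\|<\infty$. The $e_t$ are i.i.d.\ with mean $0$ and variance $1$, and $e_t$ belongs to the closed linear span of $X_s$, $s\leq t$.
\end{assumption}

The behaviour for large $p$ is derived under the next assumption.

\begin{assumption}\label{A3}
$(X_t)$ is stationary and Gaussian with spectral density $|1-e^{i\lambda}|^{-2d}g(\lambda)$, where $0<d<1/2$ and $g$ is positive, $2\pi$-periodic and twice continuously differentiable.
\end{assumption}

This covers Gaussian FARIMA processes with stable autoregressive and moving average polynomials. It also covers fractional Gaussian noise, for which $g$ is proportional to $|1-e^{i\lambda}|^{2+2d}\sum_{k\in\Z}|\lambda+2\pi k|^{-2-2d}$. After centring and scaling, Assumption \ref{A3} implies Assumption \ref{A2}.

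\begin{definition}
Let $P$ be the law of a stationary sequence. A representation of order $p$ of $P$ consists of a polynomial $\phi\in\Phi_p$ and a stationary process $(X_t,\nu_t)_{t\in\Z}$ such that $(X_t)$ has law $P$ and $\varepsilon_t=\phi(B)X_t-\nu_t$ is independent of $\G_{t-1}$. Its frequency is $\Pr(\nu_1\neq\nu_0)$. The critical frequency $\kappa_p(P)$ is the infimum of the frequencies of all representations of order $p$.
\end{definition}

The choice $\varepsilon_t=0$ shows that representations exist. The number $\kappa_p(P)$ is non-increasing in $p$ and does not depend on the location and scale of $(X_t)$.

\subsection*{Main results}

The first theorem shows that the critical frequency is the exact limit of discrimination. A test $T_n$ takes the value $1$ when it rejects the null hypothesis.

\begin{theorem}\label{T1}
Fix $p\geq0$, $\kappa\in[0,1]$ and a sequence $q_n=o(n)$.
\begin{enumerate}[a)]
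\item There are tests $T_n$ with $\Pr(T_n=1)\to0$ uniformly over $H_0(p,\kappa)$ and over all $q_n$-contaminations, and $\Pr(T_n=1)\to1$ for every stationary ergodic $P$ with $\kappa_p(P)>\kappa$, under any $q_n$-contamination.
\item If $P$ is stationary and ergodic and $\kappa_p(P)<\kappa$, there are models in $H_0(p,\kappa)$ whose total variation distance from the law of $(X_1,\ldots,X_n)$ under $P$ tends to $0$. Hence the power against $P$ of any test exceeds its size by at most $o(1)$, even without outliers.
\end{enumerate}
\end{theorem}

The tests in a) do not depend on $P$. The order $p$ is fixed as $n\to\infty$, and we make no claim for $\kappa=\kappa_p(P)$.

We now compute $\kappa_p(P)$. Under Assumption \ref{A2}, put
\[
m_t=\phi(B)X_t-e_t,
\]
the conditional mean of $\phi(B)X_t$ given the past observations. A \emph{factorization} of the innovation law is a pair of independent variables $\eta,\varepsilon$ with $\eta+\varepsilon$ distributed as $e_0$. We denote by $\Lambda$ the law of $\eta$ and by $\Lambda_x$ its conditional law given $\eta+\varepsilon=x$. For the Gaussian case we set, for $0<u<1$ and $r\geq0$,
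\begin{align}
\Psi(u,r)&=\E\,\tv\big(N(0,1-u),\,N(\sqrt r\,Z,1)\big),\label{Psi}\\
v(\phi,u)&=\big\|(1-z)\phi(z)a(z)-\big(1-(1-u)z\big)\big\|^2.\label{v}
\end{align}

\begin{theorem}\label{T2}
Let $(X_t)$ satisfy Assumption \ref{A2} and have law $P$.
\begin{enumerate}[a)]
\item For every $\phi\in\Phi_p$ and every factorization there is a representation of $P$ with polynomial $\phi$, innovations distributed as $\varepsilon$, and frequency
\begin{equation}\label{J}
\E\,\tv\big(\Lambda_{e_0},\,\Lambda\oplus(m_1-m_0)\big).
\end{equation}
For $\eta\sim N(0,u)$ and $\varepsilon\sim N(0,1-u)$, this equals $\Psi(u,v(\phi,u)/u)$.
\item If the characteristic function of $e_0$ has no zeros, $\kappa_p(P)$ is the infimum of (\ref{J}) over $\phi\in\Phi_p$ and over all factorizations.
\item If $e_0$ is normal and $1/a\notin\Phi_p$, then
\begin{equation}\label{gauss}
\kappa_p(P)=\inf_{\phi\in\Phi_p}\ \inf_{0<u<1}\Psi\big(u,v(\phi,u)/u\big),
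\end{equation}
and the infimum may be restricted to stable $\phi$.
\end{enumerate}
\end{theorem}

The next theorem evaluates (\ref{gauss}) under long-range dependence. Put $\alpha=1-d$, $\beta=1-\alpha^2=d(2-d)$,
\[
w(b)=\alpha^2\Big(b^2-\beta b+\frac{\beta^2}{3}\Big),\qquad
D(x,y)=\frac12\E\Big|xZZ'+\frac y2(Z'^2-1)\Big|.
\]

\begin{theorem}\label{T3}
Let $(X_t)$ satisfy Assumption \ref{A3} and have law $P$. Then
\begin{equation}\label{cd}
\lim_{p\to\infty}p\,\kappa_p(P)=c(d):=\min_{b>0}D\Big(\sqrt{w(b)/b},\,b\Big)>0.
\end{equation}
\end{theorem}

The limit does not depend on $g$. By Theorems \ref{T2} and \ref{T3}, for every $\kappa>0$ the whole path of $(X_t)$ has exactly the law of a stable autoregression with i.i.d.\ Gaussian innovations whose intercept changes with frequency less than $\kappa$. As $\kappa\to0$, the smallest order for which this is possible is asymptotic to $c(d)/\kappa$. On the other hand $\kappa_p(P)>0$ for every $p$, so for a fixed order a positive fraction of arbitrary predetermined changes can be tolerated.

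Finally we turn to the additive model $X_t=Y_t+\mu_t$ of \citet{BHKS} and \citet{Gerst}. For a summable sequence $r=(r_h)_{h\geq1}$ of non-negative numbers, let $\mathcal Y(r)$ be the class of stationary sequences $(Y_t)$ such that
\begin{equation}\label{wd}
\Big|\Cov\Big(e^{i\sum_{j=1}^ks_jY_j},\,e^{i\sum_{j=1}^ks_jY_{j+k+h-1}}\Big)\Big|\leq\Big(1+\sum_{j=1}^k|s_j|\Big)r_h
\end{equation}
for all $k,h\geq1$ and $s\in\R^k$. The noise processes of \citet{Gerst}, which are $L_1$ near epoch dependent on an absolutely regular process with summable coefficients, satisfy (\ref{wd}) for some summable $r$. To see this, replace each $Y_j$ by its approximation of range $\lfloor(h-1)/3\rfloor$ and apply the covariance inequality for bounded variables under mixing.

\begin{theorem}\label{T4}
\begin{enumerate}[a)]
\item Let $(X_t)$ be stationary and Gaussian, with a spectral density that is continuous on $(0,\pi]$ and bounded away from zero. For every $\kappa>0$ there is a stationary process $(Y_t,\mu_t)$ such that $(Y_t+\mu_t)$ has the law of $(X_t)$ and
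\begin{enumerate}[i)]
\item $(Y_t)$ is centred, Gaussian and $m$-dependent for some finite $m$;
\item $(\mu_s)_{s\leq t}$ is independent of $(Y_s)_{s\geq t}$ for every $t$;
\item $n^{-1}\sum_{t=1}^n1_{\{\mu_t\neq\mu_{t-1}\}}$ converges almost surely to a constant less than $\kappa$.
\end{enumerate}
\item Fix $\kappa<1$, a summable $r$ and $q_n=o(n)$. Consider the null hypothesis that $X_t=Y_t+\mu_t$, where $(Y_t)\in\mathcal Y(r)$ and $(\mu_t)$ is independent of $(Y_t)$ and has at most $\kappa n$ changes. There are tests whose size tends to $0$ and which are consistent against every stationary Gaussian process with autocovariances $\gamma_h\to0$ and $\sum_h|\gamma_h|=\infty$. Both statements hold under $q_n$-contamination.
\end{enumerate}
\end{theorem}

The noise in a) belongs to $\mathcal Y(r)$ with $r_h=1_{\{h\leq m\}}$. The opposite conclusions of a) and b) are therefore due only to the dependence of the level on the past noise.

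\section{Examples}\label{sec:ex}

\textbf{Independent noise.} Let $(X_t)$ be Gaussian FARIMA$(0,d,0)$ and $p=0$. Then
\[
v(1,u)=\frac{\Gamma(3-2d)}{\Gamma(2-d)^2}-1-(1-d)^2+(u-d)^2 .
\]
The inequalities of Pinsker and Jensen give $\Psi(u,r)\leq\frac12\{r-u-\log(1-u)\}^{1/2}$. Taking $u=0.1$ for $d=0.1$ yields $\kappa_0<0.09$, and taking $u=0.33$ for $d=0.4$ yields $\kappa_0<0.2$. Thus FARIMA$(0,0.4,0)$ has exactly the law of i.i.d.\ Gaussian noise around a predetermined mean that changes less than once in five observations on average.

\bigskip\noindent
\textbf{The size of $c(d)$.} The function $D$ is a norm on $\R^2$. It is even in each argument, and hence non-decreasing in $|x|$ and in $|y|$. We have $D(x,0)=|x|/\pi$ and $D(0,y)=\varphi(1)|y|$, where $\varphi$ is the standard normal density. The ratio $w(b)/b$ tends to infinity as $b\to0$, is minimal at $b=\beta/\sqrt3$, and increases afterwards. So the minimum in (\ref{cd}) is attained at some
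\begin{equation}\label{bstar}
b^*\in(0,\beta/\sqrt3\,].
\end{equation}
With $x_0=\alpha\{\beta(2/\sqrt3-1)\}^{1/2}$ we obtain
\[
\frac{x_0}{\pi}\leq c(d)\leq\frac{x_0}{\pi}+\frac{\varphi(1)\beta}{\sqrt3}.
\]
Since $\alpha^2\beta\leq1/4$ and $\beta<3/4$, it follows that $0<c(d)<0.17$. As $d\to0$, $c(d)$ is of order $\sqrt d$.

\bigskip\noindent
\textbf{Rank tests.} \citet{Gerst} considers alternatives $G(\xi_t)$ with $G$ strictly monotone and $(\xi_t)$ centred Gaussian. Their ranks have the same law as those of $(\xi_t)$. If $\kappa$ exceeds the critical frequency of $(\xi_t)$, Theorem \ref{T1} b) therefore shows that a rank test of $H_0(p,\kappa)$ has only trivial asymptotic power against $G(\xi_t)$, for every such $G$.

\bigskip\noindent
\textbf{Heavy tails.} Exact representations with rare changes do not require normality.

\begin{corollary}
Let Assumption \ref{A2} hold. Suppose that $e_0$ is distributed as $L_1+R$, where $(L_\tau)$ is a L\'evy process such that $L_\tau$ has a density for every $\tau>0$, and $R$ is independent of it. Then $P$ has representations with stable polynomials and arbitrarily small frequency.
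\end{corollary}

This includes contaminated normal and Laplace innovations. It also includes Student innovations with more than two degrees of freedom, which are infinitely divisible \citep{Grosswald} and have exponentially decaying characteristic functions.

\begin{proof}
For $\tau\leq1/2$ take $\eta=L_\tau$ and $\varepsilon=L_1-L_\tau+R$. Let $\omega(x)$ be the total variation distance between the laws of $L_{1/2}$ and $L_{1/2}+x$, so that $\omega(x)\to0$ as $x\to0$. The quantity $\E\tv(\Lambda_{e_0},\Lambda)$ is the distance between the law of $(\eta,\eta+\varepsilon)$ and that of $(\eta,\eta'+\varepsilon)$, where $\eta'$ is an independent copy of $\eta$. It is at most $\E\omega(\eta-\eta')$, which is small for small $\tau$. Fix such a $\tau$, and let $\phi$ be the prediction error polynomial of order $p$ of $(X_t)$, which is stable. As $p\to\infty$, $m_t\to0$ in $L_2$. Since $\Lambda$ has a density, $\E\tv(\Lambda,\Lambda\oplus(m_1-m_0))\to0$. Theorem \ref{T2} a) and the triangle inequality complete the proof.
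\end{proof}

\section{Proofs}\label{sec:proofs}

We shall use the theorem of \citet{Cramer}: if a sum of two independent real random variables is normal, then both are normal, possibly degenerate.

\subsection{Proof of Theorem \ref{T1}}

We extend finite sequences to $\Z$ by zeros. The empirical law of a sample $x_1,\ldots,x_n$ is the probability measure $n^{-1}\sum_{t=1}^n\delta_{(x_{t+s})_{s\in\Z}}$ on $\R^\Z$. The probability measures on $\R^\Z$ form a separable metric space under weak convergence. We write $\hat P_n$ for the empirical law of the contaminated sample.

Let $\mathcal H_n$ be any classes of models for samples of size $n$, and let $q_n=o(n)$. We call a stationary law $P$ \emph{excluded} if it has an open neighbourhood $U$ such that $\Pr(\hat P_n\in U)\to0$, uniformly over $\mathcal H_n$ and over all $q_n$-contaminations. The following two lemmas are proved in Section \ref{sec:aux}.

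\begin{lemma}\label{L1}
\begin{enumerate}[i)]
\item There are tests whose size over $\mathcal H_n$ tends to $0$ and which are consistent against every excluded ergodic law, both under $q_n$-contamination.
\item Suppose that $P$ is not excluded. Along some sequence $n\to\infty$ there are models in $\mathcal H_n$ and events $A_n$ with $n\Pr(A_n)\to\infty$ and the following property. If $T$ is uniform on $\{1,\ldots,n\}$ and independent of everything else, the conditional law of the uncontaminated sequence $(X_{T+s})_{s\in\Z}$ given $A_n$ converges weakly to $P$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L2}
If an ergodic law $P$ has a representation with frequency $\kappa'$, then it has one in which $(X_t,\nu_t)$ is ergodic, with the same polynomial, the same law of $\varepsilon_t$, and frequency at most $\kappa'$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
a) Take $\mathcal H_n=H_0(p,\kappa)$. By Lemma \ref{L1} i), it suffices to show that a stationary law $P$ which is not excluded satisfies $\kappa_p(P)\leq\kappa$. Take the models and events of Lemma \ref{L1} ii), and write $\Pr^*$ and $\E^*$ for probability and expectation given $A_n$. By moving a constant from $\varepsilon_t$ to $\nu_t$, we may assume that $0$ is a median of $\varepsilon_t$.

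Let $\zeta_t$ be $\G_{t-1}$-measurable with $|\zeta_t|\leq1$, and let $H$ be measurable with $|H|\leq1$. By Assumption \ref{A1}, $\sum_{t=1}^n\zeta_t\{H(\varepsilon_t)-\E H(\varepsilon_1)\}$ is a sum of martingale differences with second moment at most $n$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{mart}
\big|\E^*[\zeta_TH(\varepsilon_T)]-\E^*[\zeta_T]\,\E H(\varepsilon_1)\big|\leq\{n\Pr(A_n)\}^{-1/2}\to0.
\end{equation}
In particular, for every $M>0$,
\[
{\Pr}^*(\phi(B)X_T>M)\geq{\Pr}^*(\nu_T>M,\ \varepsilon_T\geq0)\geq\tfrac12{\Pr}^*(\nu_T>M)-o(1),
\]
and the same argument applies to the lower tail. The variables $\phi(B)X_T$ are tight because $\Phi_p$ is compact. Hence $\nu_T$ is tight.

Replacing $T$ by $T+s$ changes laws by at most $|s|/n$ in total variation. So, along a subsequence, the polynomials converge to some $\phi\in\Phi_p$, and $(X_{T+s},\nu_{T+s})_{s\in\Z}$ converges in law to a stationary process $(X'_s,\nu'_s)$ in which $(X'_s)$ has law $P$. Jointly with it, $\varepsilon_T$ converges to $\varepsilon'_0=\phi(B)X'_0-\nu'_0$.

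Now apply (\ref{mart}) with $H$ continuous, first with $\zeta_t=1$ and then with $\zeta_t$ a continuous function of finitely many of $X_{t-1},X_{t-2},\ldots$ and $\nu_t,\nu_{t-1},\ldots$. In the limit we find that $\varepsilon'_0$ is independent of $\sigma(X'_s,\,s<0;\ \nu'_s,\,s\leq0)$. Thus the limit is a representation of $P$. The set $\{\nu_1\neq\nu_0\}$ is open, so its frequency is at most $\liminf\Pr^*(\nu_{T+1}\neq\nu_T)\leq\kappa$.

b) By Lemma \ref{L2}, $P$ has an ergodic representation with frequency less than $\kappa$. By the ergodic theorem, $\nu_1,\ldots,\nu_n$ has at most $\kappa n$ changes with probability tending to $1$. Freeze the intercept after its $\lfloor\kappa n\rfloor$-th change in $\{2,\ldots,n\}$, and recompute the observations from (\ref{model}) with the same innovations and starting values. The new intercepts up to time $t$ and the new observations before time $t$ are $\G_{t-1}$-measurable. Hence the new model satisfies Assumption \ref{A1}. Its sample coincides with the original one with probability tending to $1$.
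\end{proof}

\subsubsection{Proofs of Lemmas \ref{L1} and \ref{L2}}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{L1}]
i) By Lindel\"of's theorem, countably many of the neighbourhoods in the definition, say $U_1,U_2,\ldots$, cover all excluded laws. Let $j_n\to\infty$ so slowly that $\sum_{j\leq j_n}\sup\Pr(\hat P_n\in U_j)\to0$, the suprema being over $\mathcal H_n$ and the contaminations. Reject when $\hat P_n\in\bigcup_{j\leq j_n}U_j$. The size tends to $0$.

Under an ergodic $P$, the empirical law of the clean sample converges to $P$ almost surely. A contamination changes the integral of a bounded function of finitely many coordinates by $O(q_n/n)$. So $\hat P_n\to P$ in probability, and consistency follows if $P$ is excluded.

ii) Let $B_j$ be the open ball of radius $1/j$ around $P$. For each $j$ there is $\delta_j>0$ such that, for infinitely many $n$, some model and some contamination give $\Pr(\hat P_n\in B_j)\geq\delta_j$. Choose such an $n=n_j$ with $n_j>n_{j-1}$ and $n_j\geq j/\delta_j$, and let $A_n=\{\hat P_n\in B_j\}$. Given $A_n$, the contaminated sequence shifted by $T$ has law $\E(\hat P_n\mid A_n)$, which converges to $P$. Each of its coordinates differs from the uncontaminated one with conditional probability at most $q_n/n$.
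\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Up to null sets, the invariant $\sigma$-field $\mathcal I$ of the stationary process $(X_t,\nu_t)$ is contained in $\G_{-1}$. Therefore
\[
\E[\zeta H(\varepsilon_0)\mid\mathcal I]=\E[\zeta\mid\mathcal I]\,\E H(\varepsilon_0)
\]
for bounded $H$ and bounded $\G_{-1}$-measurable $\zeta$. Let $\zeta$ and $H$ run through countable determining classes. We see that in almost every ergodic component $\varepsilon_0$ has its original law and is independent of $\G_{-1}$. Since $P$ is ergodic, $(X_t)$ has law $P$ in almost every component. The frequencies of the components average to $\kappa'$, so one of these components has frequency at most $\kappa'$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Let $\F_t=\sigma(X_s,\,s\leq t)$. By Assumption \ref{A2}, $\F_t=\sigma(e_s,\,s\leq t)$ up to null sets. Hence $e_t$ is independent of $\F_{t-1}$, and $m_t$ is almost surely equal to a fixed Borel function of $(X_{t-1},X_{t-2},\ldots)$. We use this function to define $m_t$ for any past.

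\begin{proof}[Proof of part a)]
We construct a Markov chain with states $S_t=(X_{t-1},X_{t-2},\ldots;\ \nu_t)$. Let $Q$ be the law of the state under which the past observations are distributed according to $P$, and $\eta_t=\nu_t-m_t$ is independent of them with law $\Lambda$. Suppose that $S_t$ has law $Q$. The transition has two steps.

First, draw $\varepsilon_t$ with the law of $\varepsilon$, independently of everything so far, and define $X_t$ by $\phi(B)X_t=\nu_t+\varepsilon_t$. Then
\[
e_t:=\phi(B)X_t-m_t=\eta_t+\varepsilon_t
\]
is independent of the past observations and has the law of $e_0$. So $(X_t,X_{t-1},\ldots)$ is again distributed according to $P$. The pair $(\eta_t,\varepsilon_t)$ is independent of $\F_{t-1}$, and $\F_t$ is generated by $\F_{t-1}$ and $e_t$. Therefore the conditional law of $\nu_t$ given $\F_t$ is
\[
\Pi_t=\Lambda_{e_t}\oplus m_t .
\]

Second, let $\Pi'_t=\Lambda\oplus m_{t+1}$, which is also $\F_t$-measurable. Using an independent randomization, set $\nu_{t+1}=\nu_t$ with probability
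\[
\frac{d(\Pi_t\wedge\Pi'_t)}{d\Pi_t}(\nu_t),
\]
and otherwise draw $\nu_{t+1}$ from the normalized measure $\Pi'_t-\Pi_t\wedge\Pi'_t$. Densities of kernels on $\R$ have jointly measurable versions, so this defines a Markov kernel. It is the maximal coupling: given $\F_t$, the variable $\nu_{t+1}$ has law $\Pi'_t$ and differs from $\nu_t$ with probability $\tv(\Pi_t,\Pi'_t)$.

It follows that $S_{t+1}$ has law $Q$, so the chain has a stationary version indexed by $\Z$. In this version $(X_t)$ has law $P$, and $\varepsilon_t$ is independent of $\sigma(S_s,\,s\leq t)=\G_{t-1}$. The frequency is $\E\tv(\Pi_0,\Pi'_0)$, which is (\ref{J}).

For $\eta\sim N(0,u)$ and $\varepsilon\sim N(0,1-u)$ we have $\Lambda_x=N(ux,u(1-u))$. The means of the two normal laws in (\ref{J}) differ by
\[
m_1-m_0-ue_0=\big\{(1-B)\phi(B)a(B)-(1-(1-u)B)\big\}e_1 .
\]
This variable is centred normal with variance $v(\phi,u)$. Rescaling by $\sqrt u$ turns (\ref{J}) into $\Psi(u,v(\phi,u)/u)$.
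\end{proof}

\begin{proof}[Proof of part b)]
Take any representation and put $\eta_t=\nu_t-m_t$, so that $e_t=\eta_t+\varepsilon_t$. The variable $\varepsilon_t$ is independent of $\sigma(\eta_t)\vee\F_{t-1}$, and $e_t$ is independent of $\F_{t-1}$. Hence, for every real $s$,
\[
\E e^{ise_t}=\E e^{is\varepsilon_t}\;\E\big(e^{is\eta_t}\mid\F_{t-1}\big)\qquad\text{a.s.}
\]
The left-hand side is not zero, so the conditional characteristic function of $\eta_t$ is not random. Thus $\eta_t$, $\varepsilon_t$ and $\F_{t-1}$ are mutually independent, and $(\eta_t,\varepsilon_t)$ is a factorization. By stationarity its law does not depend on $t$. As in part a), the conditional laws of $\nu_0$ and $\nu_1$ given $\F_0$ are $\Pi_0$ and $\Pi'_0$. The coupling inequality gives
\[
\Pr(\nu_1\neq\nu_0\mid\F_0)\geq\tv(\Pi_0,\Pi'_0).
\]
So the frequency is at least (\ref{J}). Together with part a) this proves the claim.
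\end{proof}

\begin{proof}[Proof of part c)]
By Cram\'er's theorem, every factorization has $\eta\sim N(0,u)$ and $\varepsilon\sim N(0,1-u)$ for some $u\in[0,1]$, up to additive constants that do not affect (\ref{J}). For $u=1$, $\Lambda_x$ is a point mass and (\ref{J}) equals $1$. For $u=0$, (\ref{J}) equals $\Pr(m_1\neq m_0)$. This is also $1$, because $m_1-m_0$ is normal with variance $\|(1-z)(\phi a-1)\|^2>0$. Now (\ref{gauss}) follows from a) and b). Finally, $\phi(\rho z)$ is stable for $0<\rho<1$ and tends to $\phi$ as $\rho\to1$, and $\Psi$ and $v$ are continuous.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

We centre and scale $(X_t)$ so that Assumption \ref{A2} holds. If $c_k$ are the Fourier coefficients of $\log g$, then
\begin{equation}\label{wold}
a(z)=(1-z)^{-d}h(z),\qquad h(z)=\exp\Big(\sum_{k\geq1}c_kz^k\Big).
\end{equation}
In particular $1/a$ is not a polynomial, so (\ref{gauss}) applies. We need two lemmas, which are proved in Sections \ref{sec:L3} and \ref{sec:L4}.

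\begin{lemma}\label{L3}
$\Psi(u,r)\to0$ if and only if $(u,r)\to(0,0)$. In that case $\Psi(u,r)=(1+o(1))D(\sqrt r,u)$.
\end{lemma}

\begin{lemma}\label{L4}
Let Assumption \ref{A3} hold, and let $u_p\in(0,1)$ satisfy $pu_p\to b\in[0,\infty)$ along a sequence $p\to\infty$.
\begin{enumerate}[i)]
\item For any polynomials $\phi^{(p)}\in\Phi_p$, $\ \liminf p^3v(\phi^{(p)},u_p)\geq w(b)$.
\item If $b<\beta$, there are stable $\phi^{(p)}\in\Phi_p$ with $p^3v(\phi^{(p)},u_p)\to w(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T3}]
Take $b^*<\beta$ from (\ref{bstar}), $u_p=b^*/p$, and the polynomials of Lemma \ref{L4} ii). Then $r_p=v(\phi^{(p)},u_p)/u_p$ satisfies $p^2r_p\to w(b^*)/b^*$. By Lemma \ref{L3} and the homogeneity of $D$, $p\Psi(u_p,r_p)\to c(d)$. Hence $\limsup p\kappa_p(P)\leq c(d)$.

For the lower bound, choose $\phi^{(p)}$ and $u_p$ that attain (\ref{gauss}) within $p^{-2}$, and define $r_p$ as before. Then $\Psi(u_p,r_p)=O(1/p)$. By Lemma \ref{L3}, $pu_p$ and $p\sqrt{r_p}$ are bounded. Consider a subsequence along which they converge, to $b$ and $x$ respectively. Lemma \ref{L4} i) gives $bx^2\geq w(b)$. Since $w$ is strictly positive, $b>0$ and $x^2\geq w(b)/b$. Along the subsequence, the monotonicity of $D$ yields
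\[
p\kappa_p(P)\to D(x,b)\geq D\big(\sqrt{w(b)/b},b\big)\geq c(d).\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma \ref{L3}}\label{sec:L3}

\begin{proof}
By convexity, $\Psi(u,r)\geq\tv(N(0,1-u),N(0,1+r))$. So $\Psi\to0$ forces $(1+r)/(1-u)\to1$, that is, $(u,r)\to(0,0)$.

By Taylor's formula in $L_1(\R)$, the densities of $N(x,1)$ and $N(0,1-u)$ equal
\[
\varphi(y)(1+xy)\qquad\text{and}\qquad\varphi(y)\Big(1-\frac u2(y^2-1)\Big)
\]
up to remainders of $L_1$ norm $O(x^2)$ and $O(u^2)$, uniformly in $x\in\R$ and $u\leq1/2$. Setting $x=\sqrt r\,Z$ and taking expectations gives $\Psi(u,r)=D(\sqrt r,u)+O(r+u^2)$. Since $D$ is a norm, the remainder is $o(D(\sqrt r,u))$.
\end{proof}

\subsubsection{Proof of Lemma \ref{L4}}\label{sec:L4}

\begin{proof}
Write $u=u_p$, $\theta=1-u$, $N=p+\alpha$ and $\psi(z)=(1-z)^\alpha$. We first treat the case $h=1$. Let $V_p(u)$ be the minimum of $\|\psi\phi-(1-\theta z)\|^2$ over \emph{all} real polynomials $\phi$ of degree at most $p$ with $\phi(0)=1$.

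\bigskip\noindent
\textit{Step 1: an exact formula.} Put $U_t=\psi(B)e_t$. Then
\[
\|\psi\phi-(1-\theta z)\|^2=\Var\big(\phi(B)U_1-e_1+\theta e_0\big).
\]
So $V_p(u)$ is the residual variance in the projection of $U_1-e_1+\theta e_0$ on $U_0,\ldots,U_{1-p}$.

Let $F_p(z)=\sum_{j=0}^pf_{p,j}z^j$ be the prediction error polynomial of order $p$ of $(U_t)$, and let $\sigma_p^2=\Var(F_p(B)U_t)$. We have
\begin{equation}\label{hosking}
f_{p,j}=\binom pj\frac{\Gamma(j+\alpha)\,\Gamma(p+\alpha-j+1)}{\Gamma(\alpha)\,\Gamma(p+\alpha+1)}.
\end{equation}
\citet{Hosking} derived this formula for $|\alpha|<1/2$. The coefficients (\ref{hosking}) and the autocorrelations $\prod_{j=1}^k(j-1-\alpha)/(j+\alpha)$ of $(U_t)$ are rational in $\alpha$, so the normal equations remain valid for all $\alpha>-1/2$. In particular $f_{p,1}=p\alpha/N$ and $f_{p,p}=\alpha/N$. Since $\psi$ is outer, $\sigma_p^2\to1$. The Durbin--Levinson recursion then gives
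\begin{equation}\label{levinson}
\sigma_p^2=\prod_{k\geq1}\Big(1-\frac{\alpha^2}{(N+k)^2}\Big)^{-1},\qquad F_p(1)=\Big(1+\frac\alpha N\Big)F_{p-1}(1).
\end{equation}

The variable $e_1$ is orthogonal to $U_0,\ldots,U_{1-p}$. The variable $e_0$ is orthogonal to $U_{-1},\ldots,U_{1-p}$ and has covariance $1$ with $U_0$, so its projection is $F_{p-1}(B)U_0/\sigma_{p-1}^2$. Hence the residual is $R_1+\theta R_0$, where
\[
R_1=F_p(B)U_1-e_1,\qquad R_0=e_0-F_{p-1}(B)U_0/\sigma_{p-1}^2,
\]
and the minimizing polynomial is
\begin{equation}\label{opt}
\phi^\circ(z)=F_p(z)-\tau zF_{p-1}(z),\qquad\tau=\theta/\sigma_{p-1}^2.
\end{equation}
We have $\Var R_1=\sigma_p^2-1$ and $\Var R_0=1-\sigma_{p-1}^{-2}$. Since $R_1$ is orthogonal to $U_0,\ldots,U_{1-p}$,
\[
\Cov(R_1,R_0)=\E(R_1e_0)=f_{p,1}-\alpha=-\alpha^2/N.
\]
Therefore
\begin{equation}\label{Vp}
V_p(u)=\sigma_p^2-1-\frac{2\theta\alpha^2}{N}+\theta^2\big(1-\sigma_{p-1}^{-2}\big).
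\end{equation}

\bigskip\noindent
\textit{Step 2: expansion.} By (\ref{levinson}) and the Euler--Maclaurin formula,
\[
\log\sigma_p^2=\frac{\alpha^2}{N}-\frac{\alpha^2}{2N^2}+\frac{\alpha^2+\alpha^4}{6N^3}+O(N^{-4}),
\]
and $\log\sigma_{p-1}^2=\log\sigma_p^2+\alpha^2/N^2+O(N^{-4})$. Taking exponentials and recalling that $\beta=1-\alpha^2$, we get
\begin{align*}
\sigma_p^2-1&=\frac{\alpha^2}{N}-\frac{\alpha^2\beta}{2N^2}+\frac{\alpha^2\beta^2}{6N^3}+O(N^{-4}),\\
1-\sigma_{p-1}^{-2}&=\frac{\alpha^2}{N}+\frac{\alpha^2\beta}{2N^2}+\frac{\alpha^2\beta^2}{6N^3}+O(N^{-4}).
\end{align*}
Inserting this in (\ref{Vp}) yields
\[
V_p(u)=\alpha^2\Big\{\frac{u^2}{N}-\frac{\beta(2u-u^2)}{2N^2}+\frac{\beta^2(1+\theta^2)}{6N^3}\Big\}+O(N^{-4}).
\]
Since $Nu_p\to b$, we conclude that
\begin{equation}\label{Vlim}
p^3V_p(u_p)\to w(b).
\end{equation}

\bigskip\noindent
\textit{Step 3: stability.} Let $b<\beta$. By (\ref{hosking}), all $f_{p,j}$ are positive and, for $1\leq j\leq p$,
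\[
\frac{f_{p,j}}{f_{p-1,j-1}}=\frac pN\Big(1-\frac dj\Big)\leq\frac{p-d}{N}=1-\frac1N.
\]
On the other hand $\tau=1-(b+\alpha^2+o(1))/N$, and $b+\alpha^2<1$. So for large $p$ all coefficients of $\phi^\circ$ in (\ref{opt}), except the constant term $1$, are negative. By (\ref{levinson}) and $\tau<1$, we also have $\phi^\circ(1)>0$. The absolute values of the negative coefficients thus sum to less than $1$, and $\phi^\circ$ is stable.

\bigskip\noindent
\textit{Step 4: general $h$.} Since $\log g$ is twice continuously differentiable, $\sum_kk^4c_k^2<\infty$. The power series with this property form a Banach algebra, so the Taylor coefficients of $h$ and $1/h$ in (\ref{wold}) have it as well. In particular $h$ and $1/h$ are bounded on $|z|\leq1$. Let $h_q$ and $\tilde h_q$ be their Taylor polynomials of degree $q$. By the Cauchy--Schwarz inequality,
\[
\delta_q:=\sup_{|z|\leq1}\big(|h_q/h-1|+|h\tilde h_q-1|\big)=o(q^{-3/2}).
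\]
Fix $\rho\in(0,1)$ and let $q=\lceil\rho p\rceil$. Recall that $v(\phi,u)=\|\psi h\phi-(1-\theta z)\|^2$, and note that $\|1-\theta z\|\leq\sqrt2$.

For $\phi\in\Phi_p$, the polynomial $h_q\phi$ has degree at most $p+q$ and constant term $1$. Hence
\[
V_{p+q}(u)^{1/2}\leq v(\phi,u)^{1/2}+\delta_q\|\psi h\phi\|\leq(1+\delta_q)\,v(\phi,u)^{1/2}+\sqrt2\,\delta_q .
\]
By (\ref{Vlim}), $\liminf p^3v(\phi^{(p)},u_p)\geq(1+\rho)^{-3}w((1+\rho)b)$. Letting $\rho\to0$ proves i).

For ii), let $\phi^\circ$ be the minimizer (\ref{opt}) of order $p-q$. For large $p$ it is stable by Step 3, and $\tilde h_q$ is stable because $\delta_q<1$. So $\tilde h_q\phi^\circ$ is a stable element of $\Phi_p$, and in the same way
\[
v(\tilde h_q\phi^\circ,u)^{1/2}\leq(1+\delta_q)\,V_{p-q}(u)^{1/2}+\sqrt2\,\delta_q .
\]
The infimum of $p^3v(\phi,u_p)$ over stable $\phi\in\Phi_p$ therefore has upper limit at most $(1-\rho)^{-3}w((1-\rho)b)$. Letting $\rho\to0$ and using i) proves ii).
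\end{proof}

\subsection{Proof of Theorem \ref{T4}}

\begin{proof}[Proof of part a)]
We may assume that $\E X_t=0$, since a constant can be added to $\mu_t$. Normalize the spectral density $f$ so that $\Var X_t=(2\pi)^{-1}\int_{-\pi}^\pi f$, and choose $c>0$ with $f\geq2c$. Let $u\in(0,1)$.

There is an even trigonometric polynomial $f_1$ with
\[
0\leq f_1\leq f-c,\qquad\frac1{2\pi}\int_{-\pi}^\pi(f-c-f_1)\leq cu^2.
\]
Indeed, let $\chi$ be an even continuous function with values in $[0,1]$ that vanishes near $0$ and equals $1$ outside a small neighbourhood of $0$. Then $\chi(f-c)+(1-\chi)c$ is continuous, lies between $c$ and $f-c$, and is close to $f-c$ in $L_1$. It remains to approximate it uniformly from below.

Let $(W_t)$ be centred Gaussian with spectral density $f-f_1$. Its variance is at most $c(1+u^2)$, and by the Kolmogorov--Szeg\H{o} formula its innovation variance is at least $c$. Scale it to unit innovation variance and take $p=0$, $\phi=1$. Then $\Var m_t\leq u^2$, so
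\[
v(1,u)=\Var(m_1-m_0-ue_0)\leq9u^2 .
\]
By Lemma \ref{L3}, $\Psi(u,v(1,u)/u)<\kappa$ if $u$ is small enough. Theorem \ref{T2} a) and Lemma \ref{L2} now give an ergodic representation $W_t=\mu_t+\varepsilon_t$ with centred Gaussian $\varepsilon_t$ and frequency less than $\kappa$.

Let $(M_t)$ be a centred Gaussian process with spectral density $f_1$, independent of $(\mu_t,\varepsilon_t)$, and put $Y_t=M_t+\varepsilon_t$. Then $Y_t+\mu_t=M_t+W_t$ has the law of $(X_t)$. Property i) holds with $m$ the degree of $f_1$. Property ii) holds because $(\varepsilon_s)_{s\geq t}$ is independent of $(\mu_s)_{s\leq t}$, and $(M_t)$ is independent of both. Property iii) is the ergodic theorem.
\end{proof}

\begin{proof}[Proof of part b)]
By conditioning on $(\mu_t)$, it suffices to control the size over the classes $\mathcal H_n$ of null models with deterministic $(\mu_t)$. A Gaussian law $P$ with $\gamma_h\to0$ is ergodic. By Lemma \ref{L1} i), it is enough to show that $\sum_h|\gamma_h|<\infty$ whenever such a law is not excluded. Take the models and events of Lemma \ref{L1} ii). Condition (\ref{wd}) is not affected by adding a constant to $Y_t$, so we may assume that $0$ is a median of $Y_t$.

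Fix $s\in\R^k$ and put $\zeta_t=\exp(i\sum_js_jY_{t+j})$ and $b_t=\exp(i\sum_js_j\mu_{t+j})$. By (\ref{wd}),
\[
\E\Big|\sum_{t=1}^nb_t(\zeta_t-\E\zeta_0)\Big|^2=O(n),
\]
uniformly over $\mathcal H_n$. As in (\ref{mart}), this implies
\[
\E\Big[\exp\Big(i\sum_js_jX_{T+j}\Big)\,\Big|\,A_n\Big]=\E\zeta_0\;\E b_T+o(1).
\]
The left-hand side converges to the corresponding characteristic function of $P$. Hence the sum of the two independent sequences $(Y_t)_{t\in\Z}$ and $(\mu_{T+t})_{t\in\Z}$ converges in law to $P$.

Since $\Pr(Y_0+\mu_T>M)\geq\frac12\Pr(\mu_T>M)$, and likewise for the lower tail, both sequences are tight. Along a subsequence they converge to independent stationary sequences $(Y'_t)$ and $(\mu'_t)$ whose sum has law $P$. The bound (\ref{wd}) passes to the limit, and $\Pr(\mu'_1=\mu'_0)\geq1-\kappa>0$.

By Cram\'er's theorem, applied to each finite linear combination, both limits are Gaussian. The normal variable $\mu'_1-\mu'_0$ has an atom at $0$, so it vanishes almost surely. Thus $\gamma_h=\gamma'_h+\Var\mu'_0$, where $\gamma'_h$ are the autocovariances of $(Y'_t)$. Taking $k=1$ and $s=1$ in (\ref{wd}) gives
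\[
e^{-\gamma'_0}\,\big|e^{\gamma'_h}-1\big|\leq2r_h,
\]
so $\sum_h|\gamma'_h|<\infty$. Since $\gamma_h\to0$, we have $\Var\mu'_0=0$, and therefore $\sum_h|\gamma_h|<\infty$.
\end{proof}

\end{document}
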